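# The Price of the Wrong Factorization: A Coverage Law for the Adaptation Speed of Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model factorized along the true causal graph is widely believed to adapt faster after an intervention. For two variables with $K$ values, Bengio et al. (2020) predicted that the causal model needs order $K$ samples and the anticausal model order $K^2$. Existing analyses compare upper bounds and do not show that either model is faster. We settle the question for tabular softmax models, where it was posed. We first determine the learning curve of stochastic gradient descent (SGD) for every graph and every shift, up to a small additive error and a time factor that is independent of the alphabet sizes. For generic interventions on diffuse mechanisms, causal SGD is optimal among all learners in the same sense, and a wrong factorization is delayed, on a logarithmic time axis, by a conditional entropy. This proves the $K$ versus $K^2$ prediction on the original benchmark and extends it to all graphs. As a general principle, however, the hypothesis is false. With small steps, the meta-transfer objective finds the cause whenever the mechanism has at least one bit of min-entropy, and it can select the wrong direction at every lower level.

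## 1 Introduction

A central argument for causal structure in machine learning is that interventions change few mechanisms at a time (Schölkopf et al., 2021). If a model has one module per mechanism, most of it should survive a distribution shift. Bengio et al. (2020) turned this argument into a discovery method: fit the competing factorizations, fine-tune each after an intervention, and prefer the one that recovers first.

Their basic example is a pair $X\to Y$ with $K$ values each. When the law of $X$ changes, the model $P(x)P(y\mid x)$ must revise about $K$ parameters, while $P(y)P(x\mid y)$ must revise about $K^2$. They argued that the adaptation times should scale accordingly.

This *adaptation-speed hypothesis* has remained unproved. The closest result, due to Le Priol et al. (2021), shows that the squared distance from the old logits to the new ones is at least $K$ times larger in the anticausal model. That distance enters an upper bound on the error of SGD. A larger upper bound does not imply slower learning, and we will see that the model with the larger distance can be faster by a factor of order $K$.

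The quantity that governs speed is coverage. An entry of a probability table is corrected at about the time when samples begin to reach it. The remaining error is therefore the part of the shift that lies on entries too rare to have been reached. We develop this into three results.

- **The Coverage Law.** One explicit function bounds the SGD learning curve from above and below, for every graph, source and target (Theorem 1).
- **The Entropy Delay.** For generic interventions on diffuse mechanisms, we find the cost of a wrong factorization. The lower bound covers every coordinatewise optimizer, including RMSprop and Adam (Theorem 2). On the original benchmark it gives the exact exponent of $K$ for every graph, and these exponents identify the causal graph (Corollary 1).
- **The One-Bit Threshold.** We determine the sharp noise level above which the meta-transfer objective with small steps is always correct (Theorem 3).

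## 2 Related Work

The problem connects causal discovery with the analysis of online learning.

### 2.1 Adaptation Speed as a Causal Signal

Bengio et al. (2020) proved that unchanged modules have zero expected gradient, and supported the hypothesis by parameter counting and experiments. Ke et al. (2019) and Scherrer et al. (2022) studied larger graphs empirically. Le Priol et al. (2021) proved the distance inequality above, and found that interventions on the *effect* can favor the anticausal model. Lin et al. (2023) extended the distance comparison to three variables. Tamim (2026) considers training time, in place of adaptation time, as a causal signal. To our knowledge, ours are the first matching upper and lower bounds on the adaptation times. Our counterexamples use interventions on the *cause*, the case these analyses regard as favorable.

### 2.2 Causality and Distribution Shift

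The pattern of changed conditionals can identify a causal graph (Tian and Pearl, 2001; Perry et al., 2022). Wu et al. (2024) give information-theoretic rates for causal and anticausal domain adaptation. We study a different object, the loss incurred while fine-tuning a given factorization.

### 2.3 Coverage and Online Learning

Our upper bounds use the regret inequality of Zinkevich (2003). Our coverage functions are relatives of the missing mass of Good (1953). The lower bound in Theorem 2 perturbs one coordinate at a time, as in the method of Assouad (1983). The small-step expansion in Theorem 3 is of the kind used by Nichol et al. (2018) to analyze meta-learning.

## 3 Preliminaries and Problem Formulation

We describe the data, the learners and the discovery objective. Logarithms are natural.

### 3.1 The Data Generating Process

Let $Z=(Z_1,\dots,Z_d)$, where each variable has a finite alphabet with at least two values. The source $P$ and the target $P^*$ are strictly positive and factorize over a directed acyclic graph (DAG) $G^*$, the causal graph. The *family* of a node consists of the node and its parents.

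**Definition 1 (Admissible Graph).** A DAG $G$ is admissible if every distribution that factorizes over $G^*$ also factorizes over $G$.

All admissible graphs fit the source and the target exactly. For $G^*=(X\to Y)$, both directions are admissible.

**Lemma 1 (Receiving Family).** *Let $F$ be the family of node $i$ in $G^*$, and let $G$ be admissible. Let $j$ be the last member of $F$ in a topological order of $G$. Then the family $F'$ of $j$ in $G$ contains $F$.*

*Proof.* Assume $|F|\ge2$, since otherwise there is nothing to prove. Let the parents of $i$ be independent uniform bits, let $Z_i$ be their parity, and let all other variables be constant. This law factorizes over $G^*$, hence over $G$. The bit $Z_j$ is determined by its predecessors, but is independent of any set of other variables that omits a member of $F\setminus\{j\}$. So its parents in $G$ include $F\setminus\{j\}$. ∎

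We call $F'$ the *receiving family* of $i$, and write $J=F'\setminus\{j\}$. If $G=G^*$, then $j=i$ and $F'=F$.

**Definition 2 (Generic Intervention).** Fix a positive random variable $W$ with $\mathbb EW=1$, $\mathbb EW^4<\infty$ and $\mathbb EW^{-1/2}<\infty$, and put $D=\mathbb E[W\log W]$. A generic intervention on node $i$ draws an independent copy $W_{uv}$ for every parent value $u$ and node value $v$. It sets
$$P^*(v\mid u)=\frac{P(v\mid u)W_{uv}}{N_u},\qquad N_u=\sum_vP(v\mid u)W_{uv},$$
and leaves the other mechanisms unchanged.

If the old mechanism is uniform and $W$ is exponential, each new conditional is uniformly distributed on the simplex.

### 3.2 Model and Optimization

A *row* of $G$ is a node together with a value $u$ of its parents. A *cell* is a row together with a value $v$ of the node. The model $P_\theta$ has one logit per cell and applies a softmax in each row. It starts at $\theta^0$, with $P_{\theta^0}=P$. Given independent samples $Z^{(1)},Z^{(2)},\dots$ from $P^*$, SGD sets
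$$\theta^k=\theta^{k-1}+\eta\nabla\log P_{\theta^{k-1}}(Z^{(k)}).$$
It is not told which mechanism changed. For a learner that outputs $\widehat P_k$ after $k$ samples, the online excess loss is
$$R(t)=\frac1t\sum_{k=0}^{t-1}\mathbb E\,\mathrm{KL}(P^*\|\widehat P_k).$$
We write $R_G$ for SGD on $G$. When the instance is random, $\mathbb ER$ also averages over it.

**Lemma 2 (Regret and Displacement).** *For every vector $\delta$,*
$$R_G(t)\le \mathrm{KL}(P^*\|P_{\theta^0+\delta})+\frac{\|\delta\|_2^2}{2\eta t}+\eta d.$$
*In $t$ steps, the logits of each node move by at most $2\eta t$ in $\ell_1$ norm.*

*Proof.* At each node the gradient is supported on one row, where it is a basis vector minus a probability vector. Its $\ell_1$ norm and its squared $\ell_2$ norm are at most $2$. This gives the second claim.

The losses are convex. Online gradient descent on convex losses with gradients $g_k$ has regret at most $\|\delta\|_2^2/(2\eta)+(\eta/2)\sum_k\|g_k\|_2^2$ against $\theta^0+\delta$ (Zinkevich, 2003). Take expectations and divide by $t$. ∎

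**Definition 3 (Local Learner).** The *record* of a row lists, for each sample, the node's value if the parents match the row, and a blank otherwise. A learner on $G$ is local if it computes each row's conditional distribution from that row's record. It may also use $P$, the law of the intervention, and independent randomness.

The gradient of a row depends only on its logits and its record. Hence SGD with any prescribed schedule, momentum, RMSprop and Adam are local, with or without minibatches.

### 3.3 The Meta-Transfer Objective

For two variables and a horizon $T\ge2$, let $L_\to$ and $L_\leftarrow$ be the online likelihoods $\prod_{k=1}^TP_{\theta^{k-1}}(Z^{(k)})$ of the causal and anticausal models. The objective of Bengio et al. (2020) is
$$\mathcal M(\sigma)=-\mathbb E\log\bigl(\sigma L_\to+(1-\sigma)L_\leftarrow\bigr),\qquad \sigma\in[0,1].$$
The expectation is over the intervention and the samples. Minimizing $\mathcal M$ is meant to drive $\sigma$ to $1$.

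## 4 Theoretical Derivations and Proofs

We first treat an arbitrary shift, then a generic intervention, and finally the meta-transfer objective.

### 4.1 Theorem 1: The Coverage Law

For a cell $c$ with parent value $u$ and node value $v$, put
$$a_c=P^*(u)P^*(v\mid u),\qquad b_c=P^*(u)P(v\mid u),\qquad h_c=\log(a_c/b_c).$$
Both $a$ and $b$ sum to one at each node. We write $a(S)$ and $b(S)$ for their sums over a set $S$ of cells.

**Definition 4 (Uncovered Divergence).** Let $S_s=\{c:\max(a_c,b_c)<1/s\}$. Define
$$\Psi_G(s)=\sum_{\text{rows }r}\ \sum_{c\in S_s\cap r}a_c\log\frac{a_c/a(S_s\cap r)}{b_c/b(S_s\cap r)}.$$

This is the divergence left when the frequent cells are fitted and the rare cells of each row keep their old proportions. It decreases from $\mathrm{KL}(P^*\|P)$ to zero as $s$ grows.

**Theorem 1 (Coverage Law).** *Let $G$ be admissible, $B\ge\mathbb E_{P^*}(P^*/P)^{1/2}$, and $\varepsilon\in(0,1)$. Put $\Lambda=(12dB/\varepsilon)^5$. For all $\eta>0$ and $t\ge1$,*
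$$\Psi_G(\Lambda\eta t)-\varepsilon\ \le\ R_G(t)\ \le\ \Psi_G(\eta t/\Lambda)+\varepsilon+\eta d.$$

*Proof.* We express both divergences through the same nonnegative terms.

**Step 1: A variational form.** Let
$$\varphi_c(\lambda)=a_c(h_c-\lambda)-a_c+b_ce^\lambda\ge0.$$
For a nonempty subset $S$ of a row, $\sum_{c\in S}\varphi_c$ is minimized at $\lambda_S=\log(a(S)/b(S))$. Set $\lambda_\emptyset=0$. For any set $S$ of cells, let
$$\Psi(S)=\sum_r\min_\lambda\sum_{c\in S\cap r}\varphi_c(\lambda).$$
Then $\Psi_G(s)=\Psi(S_s)$. Since $P^*$ factorizes over $G$,
$$\mathrm{KL}(P^*\|P_{\theta^0+\delta})=\sum_r\min_\lambda\sum_{c\in r}\varphi_c(\delta_c+\lambda).\tag{1}$$
The minimizing $\lambda$ in (1) is the softmax normalization, for which $\sum_{c\in r}b_ce^{\delta_c+\lambda}=a(r)$.

**Step 2: Clipping.** Jensen's inequality gives $B\ge1$. Let $M=3\log(12dB/\varepsilon)$, and let $[\lambda]$ denote $\lambda$ clipped to $[-M,M]$. Put $\tau_c=a_c(h_c-M)_++b_ce^{-M}$. For every subset $S$ of a row,
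$$\sum_{c\in S}\varphi_c([\lambda_S])\le\sum_{c\in S}\varphi_c(\lambda_S)+\sum_{c\in S}\tau_c.\tag{2}$$
Indeed, clipping costs $a(S)(\lambda_S-[\lambda_S])-a(S)+b(S)e^{[\lambda_S]}$. If $\lambda_S<-M$, this is at most $b(S)e^{-M}$. If $\lambda_S>M$, it is at most $a(S)(\lambda_S-M)$, which the log-sum inequality bounds by $\sum_{c\in S}a_c(h_c-M)$.

Fix a node. Let $\rho_1$ and $\rho_0$ be the likelihood ratios of $P^*$ to $P$ on its family and on its parents, so that $e^h=\rho_1/\rho_0$. By Jensen's inequality, $\mathbb E_{P^*}\rho_1^{1/2}=\mathbb E_P\rho_1^{3/2}\le B$. Also $\mathbb E_{P^*}\rho_0^{-1}=1$. Hölder's inequality gives $\mathbb E_{P^*}e^{h/3}\le B^{2/3}\le B$. Since $x_+\le3e^{x/3}$,
$$\sum_c\tau_c\le4dBe^{-M/3}=\varepsilon/3.\tag{3}$$

**Step 3: The upper bound.** Take $s=\eta t/\Lambda$. Set $\delta_c=0$ on $S_s$. On the other cells of row $r$, set $\delta_c=[h_c]-[\lambda_{S_s\cap r}]$.

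Evaluate (1) at $\lambda=[\lambda_{S_s\cap r}]$, and apply (2) to $S_s\cap r$ and to each remaining singleton. By (3), the divergence is at most $\Psi_G(s)+\varepsilon/3$. At most $2ds$ cells lie outside $S_s$, so
$$\frac{\|\delta\|_2^2}{2\eta t}\le\frac{4dM^2}{\Lambda}\le\frac\varepsilon3.$$
Lemma 2 gives the upper bound.

**Step 4: The lower bound.** Take $s=\Lambda\eta t$, fix $k<t$, and let $\delta=\theta^k-\theta^0$. Put $\xi=\varepsilon/(9d)$ and $S=\{c\in S_s:|\delta_c|\le\xi\}$. Since $\|\delta\|_1\le2d\eta t$, the set $S_s\setminus S$ has at most $2d\eta t/\xi$ cells. Its $a$-mass and its $b$-mass are therefore at most $2d/(\xi\Lambda)$.

For $c\in S$ and every $\lambda$,
$$\varphi_c(\lambda)-\varphi_c(\delta_c+\lambda)\le\xi a_c+2\xi b_ce^{\delta_c+\lambda}.$$
Summing at the minimizers in (1) gives $\mathrm{KL}(P^*\|P_{\theta^k})\ge\Psi(S)-3d\xi=\Psi(S)-\varepsilon/3$.

For $|\lambda|\le M$ we have $\varphi_c(\lambda)\le\tau_c+2Ma_c+e^Mb_c$. Evaluate the sums defining $\Psi(S_s)$ at $[\lambda_{S\cap r}]$, using this bound on $S_s\setminus S$ and (2) on $S$. As $2M\le e^M$,
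$$\Psi(S_s)\le\Psi(S)+\frac\varepsilon3+\frac{4de^M}{\xi\Lambda}\le\Psi(S)+\frac{2\varepsilon}3.$$
So $\mathrm{KL}(P^*\|P_{\theta^k})\ge\Psi_G(s)-\varepsilon$ on every sample path. ∎

**Implication.** With $\eta=\varepsilon/d$, SGD reaches loss $\Psi_G(s)+2\varepsilon$ within $\lceil\Lambda ds/\varepsilon\rceil$ samples. With any $\eta\le1$, it cannot get below $\Psi_G(s)-\varepsilon$ within $s/\Lambda$ samples. Neither factor involves the number of parameters.

### 4.2 Theorem 2: The Entropy Delay

For a generic intervention, the curve has a simpler form, and the lower bound extends to all local learners. Let $i,F,j,F',J$ be as in Section 3.1.

**Definition 5 (Uncovered Mass).** Let $U_G(s)=\Pr_{Z\sim P}\bigl(P(Z_{F'})<1/s\bigr)$.

**Assumption 1 (Diffuseness).** For a parameter $\beta>0$,
$$\max_zP(z_i\mid z_{F\setminus\{i\}})\le\beta,\qquad \mathbb E_{Z\sim P}\,P(Z_j\mid Z_J)\le\beta.$$

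For an intervention on the cause of a pair, this says that $X$ is hard to guess, with or without $Y$. The source is otherwise arbitrary.

**Theorem 2 (Adaptation to a Generic Intervention).** *For every $\varepsilon>0$ there are $\beta>0$ and $\Lambda<\infty$, depending only on $\varepsilon$ and the law of $W$, such that under Assumption 1 the following hold for all $t\ge1$ and $\eta>0$.*

1. *SGD on $G$ satisfies $\mathbb ER_G(t)\le D\,U_G(\eta t/\Lambda)+\varepsilon+\eta d$.*
2. *Every local learner on $G$ satisfies $\mathbb ER(t)\ge D\,U_G(\Lambda t)-\varepsilon$.*
3. *Every learner, local or not, satisfies $\mathbb ER(t)\ge D\,U_{G^*}(\Lambda t)-\varepsilon$.*

*Proof.* Constants $C$ depend only on the law of $W$. Draw $Z\sim P$ independently of the weights and the samples. From now on $W$ and $N$ denote the weight and the normalizer indexed by $Z$. Put
$$\rho=\frac{P^*(Z)}{P(Z)}=\frac WN,\qquad \bar\rho=\frac{P^*(Z_J)}{P(Z_J)}.$$
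Since $F\subseteq F'$, we also have $\rho=P^*(Z_{F'})/P(Z_{F'})$.

**Step 1: The normalizers are close to one.** Take $\beta\le1/16$. The weighted arithmetic–geometric mean inequality and Jensen's inequality give
$$\mathbb EN_u^{-8}\le\prod_v\mathbb EW^{-8P(v\mid u)}\le(\mathbb EW^{-1/2})^{16}.$$
Also $\mathbb E(N_u-1)^2\le C\beta$. By Hölder's inequality, $\mathbb E\rho^2\le C$ and
$$\mathbb E\bigl[|\rho-W|(1+|\log W|)\bigr]+\mathbb E\bigl[\rho\,|N^{-1}-1|\bigr]\le C\sqrt\beta.\tag{4}$$

Because $j\in F$, different cells in a row of node $j$ carry independent weights. Their average under $P(\cdot\mid Z_J)$ thus has mean square distance at most $C\beta$ from $1$. Since $\bar\rho$ is the same average of $\rho$, (4) gives
$$\mathbb E|\bar\rho-1|\le C\sqrt\beta.\tag{5}$$

**Step 2: The upper bound.** Let $s=\eta t/\Lambda$ and $I=\mathbf 1\{P(Z_{F'})<1/s\}$. On the cells of node $j$ with $I=0$, let $\delta$ be the logarithm of the cell's weight. Set $\delta=0$ elsewhere. At most $s$ cells have $I=0$, so $\mathbb E\|\delta\|_2^2\le Cs$.

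The resulting model is $P(Z)W^{1-I}/\widetilde N$, where $\widetilde N$ is the row average of $W^{1-I}$. As in Step 1, $\mathbb E(\widetilde N-1)^2\le C\beta$. Using $\log x\le x-1$ and (4),
$$\mathbb E\,\mathrm{KL}(P^*\|P_{\theta^0+\delta})=\mathbb E\bigl[\rho\,(I\log W-\log N+\log\widetilde N)\bigr]\le D\,U_G(s)+C\sqrt\beta.$$
Lemma 2 proves part 1.

**Step 3: A row learns almost nothing about a rare weight.** Now let $I=\mathbf 1\{P(Z_{F'})<1/(\Lambda t)\}$. Let $q$ be the learner's conditional at node $j$ after $k<t$ samples, and put
$$g=\frac{q(Z_j\mid Z_J)}{P(Z_j\mid Z_J)}.$$
Fix $Z=z$, and replace the weight indexed by $z_F$ with an independent copy $W'$. Let $N'$ be the new normalizer. We bound the change in the law of one entry of the record of row $(j,z_J)$. Its total variation is at most the summed absolute change in the probabilities of the nonblank symbols.

The symbol $z_j$ contributes at most $CP(z_{F'})$ in expectation. If $j\ne i$, no other nonblank symbol changes, because the other cells of the row have different values of the parents of $i$.

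If $j=i$, write $\pi=P(z_i\mid z_{F\setminus\{i\}})$. The likelihood ratio of another cell, with weight $W''$, changes by $W''\pi|W-W'|/(NN')$. This has expectation at most $C\pi$ by Hölder's inequality. The other cells therefore contribute at most $CP(z_J)\pi$ in total.

Couple the old and new records entry by entry, and let $g'$ be computed from the new record. We have $tP(z_{F'})<1/\Lambda$ when $I=1$, and $\sum_{z_{F'}}P(z_J)\pi=1$ when $j=i$. Hence
$$\Pr(I=1,\ g\ne g')\le Ct\sum_{z_{F'}:\,I=1}P(z_{F'})\bigl(P(z_{F'})+\mathbf 1_{j=i}P(z_J)\pi\bigr)\le\frac{2C}\Lambda.\tag{6}$$
Moreover, $W$ is independent of $(I,g')$, and $\mathbb Eg'=1$.

**Step 4: The cost of an unknown weight.** Let $\psi(x,m)=x\log(x/m)-x+m\ge0$, with $\psi(x,0)=\infty$. Expand the divergence by the chain rule along $G$ and keep only node $j$. By convexity,
$$\mathbb E\,\mathrm{KL}(P^*\|\widehat P_k)\ge\mathbb E\Bigl[\rho\log\frac{\rho}{\bar\rho g}\Bigr]=\mathbb E\,\psi(\rho,\bar\rho g)\ge\mathbb E[I\,\psi(\rho,\bar\rho g)].$$
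The equality uses $\mathbb E\rho=\mathbb E[\bar\rho g]=1$.

Suppose part 2 fails for some $\varepsilon$. Then there is a sequence of instances with $\beta\to0$ and $\Lambda\to\infty$ on which the last expectation is below $D\,\mathbb EI-\varepsilon$. The triples $(I,W,g')$ are tight. Along a subsequence they converge in law to $(I_\infty,W_\infty,g_\infty)$, where $W_\infty$ has the law of $W$ and is independent of the other two.

By (4)–(6), the triples $(I,\rho,I\bar\rho g)$ converge in law to $(I_\infty,W_\infty,I_\infty g_\infty)$. Since $\psi$ is nonnegative and lower semicontinuous,
$$\liminf\mathbb E[I\,\psi(\rho,\bar\rho g)]\ge\mathbb E[I_\infty\psi(W_\infty,g_\infty)]\ge D\,\mathbb EI_\infty.$$
The last step uses $\mathbb E\psi(W,m)=D+m-1-\log m\ge D$ for each constant $m$. This contradiction proves part 2.

**Step 5: Unrestricted learners.** Let $I=\mathbf 1\{P(Z_F)<1/(\Lambda t)\}$ and $g=\widehat P_k(Z_F)/P(Z_F)$. Data processing gives $\mathbb E\,\mathrm{KL}(P^*\|\widehat P_k)\ge\mathbb E\psi(\rho,g)$.

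By the calculation in Step 3 with $F'=F$, resampling the weight at $z_F$ changes the entire distribution $P^*$ by at most $CP(z_F)$ in expected total variation. So (6) holds with the full sample in place of the record. Step 4, with $\bar\rho$ replaced by $1$, proves part 3. ∎

**Implication.** Parts 1 and 3 show that causal SGD is optimal among all learners, up to the stated tolerances. Parts 1 and 2 give the cost of any other admissible graph. Since $F\subseteq F'$, we have $U_G\ge U_{G^*}$, and
$$\int_1^\infty\bigl(U_G(s)-U_{G^*}(s)\bigr)\frac{ds}s=H(Z_{F'})-H(Z_F)=H(Z_{F'\setminus F}\mid Z_F).$$
For an intervention on the cause of a pair, the mean delay between the two profiles in logarithmic time is $H(Y\mid X)$. The advantage of the causal model thus comes from the noise in the mechanism.

### 4.3 Theorem 3: The One-Bit Threshold

When the mechanism has little noise, the constant factors left open by Theorem 2 decide the comparison. For small steps they can be computed exactly.

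Write the source as $p_xQ_{xy}$, with $Q_{xy}=P(y\mid x)$. Draw the new law of the cause as $p^*\sim\mathrm{Dirichlet}(\alpha p)$, for any $\alpha>0$. For uniform $p$ on $K$ values and $\alpha=K$, this is the intervention law of Bengio et al. (2020).

**Theorem 3 (Sharp Threshold for Meta-Transfer).**

1. *If $\max_{x,y}Q_{xy}\le1/2$, then $\mathcal M$ is strictly decreasing on $[0,1]$ for all sufficiently small $\eta>0$. It selects the causal direction.*
2. *For every $q\in(1/2,1)$ there is a positive source, with equal alphabets, uniform $p$ and $\max Q_{xy}\le q$, for which $\mathcal M$ is strictly increasing for all sufficiently small $\eta>0$. It selects the anticausal direction.*

*Both parts hold for every $\alpha>0$ and $T\ge2$. The range of $\eta$ may depend on these and on the source.*

*Proof.* We reduce the comparison to the expected squared gradients.

**Step 1: Expansion in the step size.** Let $g_G(z)=\nabla\log P_{\theta^0}(z)$ in model $G$. Uniformly over the finitely many sample sequences,
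$$\log L_G=\sum_k\log P(Z^{(k)})+\eta\sum_{l<k}\langle g_G(Z^{(l)}),g_G(Z^{(k)})\rangle+O(\eta^2).$$
Put $A_G=\mathbb E\|\mathbb E_{P^*}g_G\|_2^2$. The samples are independent given $P^*$. Hence, uniformly in $\sigma$,
$$\mathcal M'(\sigma)=-\mathbb E\frac{L_\to-L_\leftarrow}{\sigma L_\to+(1-\sigma)L_\leftarrow}=-\eta\binom T2(A_\to-A_\leftarrow)+O(\eta^2).$$
It remains to find the sign of $A_\to-A_\leftarrow$.

**Step 2: The two gradients.** The vector $\Delta=p^*-p$ has mean zero and covariance $(\operatorname{diag}p-pp^\top)/(\alpha+1)$. The causal mean gradient is $\Delta$ on the marginal and zero elsewhere, so
$$(\alpha+1)A_\to=1-\|p\|_2^2.$$
Let $Q_x=P(Y=\cdot\mid x)$ and $\mu_y=P(X=\cdot\mid y)$, and let $e_x$ be a basis vector. The anticausal mean gradient is $\sum_x\Delta_xQ_x$ on the marginal and $\sum_x\Delta_xQ_{xy}(e_x-\mu_y)$ in row $y$. Since $\sum_xp_xQ_{xy}(e_x-\mu_y)=0$,
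$$(\alpha+1)A_\leftarrow=\frac12\sum_{x\ne x'}p_xp_{x'}\|Q_x-Q_{x'}\|_2^2+\sum_{x,y}p_xQ_{xy}^2\|e_x-\mu_y\|_2^2.\tag{7}$$

**Step 3: At least one bit.** Let $q_0=\max Q_{xy}$. Positivity gives $\|Q_x-Q_{x'}\|_2^2<\|Q_x\|_2^2+\|Q_{x'}\|_2^2\le2q_0$. So the first term of (7) is strictly below $q_0(1-\|p\|_2^2)$.

Since $\mu_Y=\mathbb E_P[e_X\mid Y]$, the second term is at most
$$q_0\,\mathbb E_P\|e_X-\mu_Y\|_2^2\le q_0\,\mathbb E_P\|e_X-p\|_2^2=q_0(1-\|p\|_2^2).$$
Thus $A_\leftarrow<2q_0A_\to$, which proves part 1.

**Step 4: Less than one bit.** Let $X=(X_1,X_2)$ be uniform on $\mathbb Z_n^2$. Let $Y=X_1$ with probability $q$, and $Y=X_1+1$ otherwise. Put $\kappa=q^2+(1-q)^2>1/2$.

The first term of (7) equals $\kappa-1/n$. Every entry of $\mu_y$ is at most $1/n$, so the second term is at least $\kappa(1-2/n)$. For large $n$,
$$(\alpha+1)A_\leftarrow\ge2\kappa-3/n>1>(\alpha+1)A_\to.$$
Finally, enlarge the alphabet of $Y$ to $n^2$ values, and mix each $Q_x$ with a little of the uniform distribution. The source becomes positive and still has $\max Q_{xy}\le q$. The added rows contribute nonnegative terms to (7), and the other terms vary continuously. So the strict inequality persists. ∎

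## 5 Consequences for the Standard Benchmarks

We now evaluate the bounds on the random models used in earlier experiments.

### 5.1 Benchmark Setup

The graphs are fixed, every variable has $K$ values, and $K\to\infty$.

**Dense benchmark.** All causal rows are independent and uniform on the simplex. An intervention on node $i$ redraws its rows. For the cause of a pair, this is the benchmark of Bengio et al. (2020).

**Sparse benchmark.** For $X\to Y$, the old and new laws of $X$ are independent and uniform on the simplex. The rows $Q_x$ are independent $\mathrm{Dirichlet}(1/K,\dots,1/K)$ vectors, as in Le Priol et al. (2021).

Below, $\gamma$ is Euler's constant. For exponential weights, $D=1-\gamma\approx0.42$.

### 5.2 Results: Exact Exponents for Every Graph

**Corollary 1 (Dense Benchmark).** *Let $G$ be admissible, and let $m=m_G(i)$ be the size of the receiving family of $i$.*

1. *If $t/K^m\to0$, every local learner on $G$ has $\mathbb ER(t)\ge1-\gamma-o(1)$.*
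2. *If $t/K^m\to\infty$, SGD with $\eta=(K^m/t)^{1/2}$ has $\mathbb ER_G(t)\to0$.*
3. *We have $m_G(i)\ge m_{G^*}(i)$, with equality for all $i$ only if $G=G^*$.*

*In particular, after an intervention on the cause of a pair, the causal and anticausal adaptation times have orders $K$ and $K^2$.*

*Proof.* Let $P^\circ$ be the source with the mechanism of $i$ replaced by the uniform one. Given $P^\circ$, the distributions $P$ and $P^*$ are independent generic interventions on it, with exponential weights.

**Step 1: The lower bound.** The density $K^dP^\circ(z)$ is a product of independent factors, each with second moment at most $2$. Marginalization does not increase the mean square of a density. Markov's inequality, over $P^\circ$ and $Z\sim P^\circ$, therefore gives
$$\Pr\bigl(P^\circ(Z_{F'})\ge AK^{-m}\bigr)\le2^d/A.$$
Counting the values of $Z_J$ gives $\Pr\bigl(P^\circ(Z_J)\le K^{1-m}/A\bigr)\le1/A$. Outside these two events, $P^\circ(Z_j\mid Z_J)\le A^2/K$.

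Taking $A=K^{1/4}$ shows that $P^\circ$ satisfies Assumption 1 with $\beta\to0$ in probability. The displayed bound also shows that its uncovered mass tends to one whenever $s=o(K^m)$. Apply Theorem 2(2) to $P^\circ$, treating the old mechanism of $i$ as independent randomness of the learner.

**Step 2: The upper bound.** On the $K^m$ cells of node $j$, take $\delta=\log(P^*/P)$, which is a function of $Z_F$. Set $\delta=0$ elsewhere. The resulting model is $P^*(z)P(z_J)/P^*(z_J)$, whose divergence from $P^*$ is $\mathrm{KL}(P^*_J\|P_J)$.

Let $V$ be $K$ times a $\mathrm{Beta}(1,K-1)$ variable. Its density is at most $e^{-v/2}$ for $K\ge4$. Hence $\mathbb E\|\delta\|_2^2=O(K^m)$, and
$$\mathbb E\,\mathbb E_P(P^*/P)^{3/2}=\mathbb EV^{3/2}\,\mathbb EV^{-1/2}=O(1).\tag{8}$$
By (5), both $P_J$ and $P^*_J$ approach $P^\circ_J$ in expected total variation. So $P^*_J/P_J\to1$ in probability under $P$. Its $3/2$-moment is bounded by (8), and uniform integrability gives $\mathbb E\,\mathrm{KL}(P^*_J\|P_J)\to0$. Apply Lemma 2.

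**Step 3: Identification.** The inequality is Lemma 1. Suppose equality holds for every $i$. Then each causal family $F_i$ is the family in $G$ of some $j\in F_i$. We show that $j=i$ by induction along $G^*$. Otherwise $j$ is a causal parent of $i$, so by induction its family in $G$ is $F_j$. That family does not contain $i$, a contradiction. ∎

**Remark (Parameter Counting Can Overestimate).** Let $G^*$ have edges $1\to2$, $2\to3$ and $2\to4$. Fit the factorization $P(z_3)P(z_4\mid z_3)P(z_2\mid z_3,z_4)P(z_1\mid z_2)$. An intervention on node $1$ changes a table with $K^3$ entries, yet adaptation takes order $K^2$ samples.

### 5.3 Sparse Mechanisms: No Growing Advantage

**Corollary 2 (Sparse Benchmark).** *If $t/K\to0$, every learner has $\mathbb ER(t)\ge1-\gamma-o(1)$. If $t/K\to\infty$, then in both directions SGD with $\eta=(K/t)^{1/2}$ has $R_G(t)\to0$ in probability.*

*Proof.* The first claim is Theorem 2(3), applied to $P^\circ$ as above.

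For the second, (8) lets us fix a constant $B$ outside an event of arbitrarily small probability. In the proof of Theorem 1, $\varphi_c(-M)\le\tau_c+2Ma_c$. Thus $\Psi_G(s)\le\varepsilon/3+2M\,a(S_s)$. In either direction,
$$a(S_s)\le\frac Ks+\frac1{\sqrt s}\sum_{x,y}\sqrt{p^*_xQ_{xy}}.$$
We have $\sum_x\sqrt{p_x^*}\le\sqrt K$ and
$$\mathbb E\sum_y\sqrt{Q_{xy}}=\frac{K\,\Gamma(1/K+1/2)}{\Gamma(1/K)\Gamma(3/2)}\to2.$$
So $\mathbb E\,a(S_s)\to0$ when $s/K\to\infty$. Apply Theorem 1 with $s=\eta t/\Lambda$. ∎

The anticausal squared distance is still at least $K$ times the causal one here, but the adaptation times have the same order.

### 5.4 Discussion: The Necessity of Genericity and Locality

**An aligned intervention reverses the gap.** Let $X$ be uniform on $[K]$, with $K$ even. With probability $1-\zeta$, let $Y\in\{1,2\}$ name the half containing $X$. Otherwise let $Y$ be uniform on $[K]$. Intervene by multiplying the probabilities in the two halves by $3/2$ and $1/2$. Then $Y$ almost screens off $X$ from the change, and
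$$R_\to(t)\ge0.13-\frac{\eta t}K,\qquad R_\leftarrow(t)\le\zeta\log3+\frac1{2\eta t}+2\eta.$$

For the first bound, the marginal loss starts above $0.13$, and its gradient there has entries $\pm1/(2K)$. Use convexity and the displacement bound of Lemma 2. For the second, add $\log(3/2)$ and $\log(1/2)$ to the first two logits of $Y$. The resulting model has divergence at most $\zeta\log3$, and Lemma 2 applies.

With $\zeta=0.001$ and $\eta=0.01$, the anticausal model reaches loss $0.04$ in $5000$ samples for every $K$. The causal model needs at least $0.09K$ samples for every $\eta\le1$.

**A shared bias removes the gap.** For an intervention on the cause of the dense pair, give the anticausal conditional a bias vector shared by all its rows. The loss stays convex, and Lemma 2 holds with $3\eta$ as its last term. The comparator in Corollary 1 is the same in every row, so it can be stored in the bias at expected squared norm $O(K)$. Adding these $K$ parameters lowers the adaptation time from order $K^2$ to order $K$.

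## 6 Conclusion

The adaptation time of a tabular model is set by how often the data reach the cells that carry the shift. For generic interventions on diffuse mechanisms, this makes the causal factorization optimal and prices every admissible alternative by a conditional entropy. It gives the predicted $K$ versus $K^2$ gap on the dense benchmark, and no growing gap on the sparse one. Below one bit of noise, the meta-transfer objective can prefer the wrong direction even when only the cause is changed, and changed at random.

## Limitations

**Model Class.** The results concern tabular models that start at the source distribution. Section 5.4 shows that the separation need not survive parameter sharing.

**Constants.** Theorems 1 and 2 locate the learning curve at a fixed additive accuracy. We have not optimized their dependence on $\varepsilon$, and the constants in the lower bounds of Theorem 2 are not explicit.

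**Step Size.** Theorem 3 concerns SGD with a fixed horizon and small steps. Other optimizers may have other thresholds.
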